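\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\trace}{{\mathrm{tr}}}
\newcommand{\diag}{{\mathrm{diag}}}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{On the Lax Structure of Smoothed Minimum-Shear Covariance Control: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Sabbagh, Eldesoukey, Abdelgalil and Georgiou: between positive definite covariances of equal determinant, the smoothed shear cost has a minimizer, and each minimizer is obtained by integrating a Lax system. We assign a costate to every covariance path by solving a linear algebraic equation. One inequality between the costs of two paths then yields both existence and the equations of motion, with no appeal to a maximum principle or a multiplier theorem.
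\end{abstract}

\section{Introduction}

In optimal control, the existence of a minimizer and the equations it obeys usually come from separate theories, one resting on compactness and semicontinuity, the other on multipliers. For the minimum-shear steering of a covariance, we show that both follow from one elementary comparison of two paths.

The problem was posed by Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{shear} as an alternative to Brockett's minimum {\em attention} \cite{brockett}. A symmetric traceless gain steers one positive definite covariance to another of the same determinant, and is charged for a smoothed version of its eigenvalue spread. Theorem~1 of \cite{shear} states that the optimal motion is obtained by integrating a Lax system from a suitable initial value. The proof there builds a feasible control from the Gaussian optimal transport map, takes a weak limit of controls, treats the transition matrices by the theorems of Gr\"onwall and Arzel\`a--Ascoli, passes to the limit in the dynamics, and invokes weak lower semicontinuity. The Lax system is derived separately, from the stationarity of a Hamiltonian. That step presupposes a costate with a nonzero multiplier on the cost. For a related problem, the same authors construct one from the Lagrange multiplier theorem in Hilbert space, after checking Fr\'echet differentiability and surjectivity of the linearized constraint \cite{attention}.

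Our proof rests on two observations. First, the cost ignores the trace of the gain. The volume constraint can therefore be dropped, and covariance paths can be varied by plain addition. Second, the stationarity condition is a linear equation for the costate, uniquely solvable along {\em any} path, optimal or not. We take it as the definition of the costate. Convexity then gives inequality \eqref{eq:key} below. Applied to a minimizing sequence, it proves existence. Applied to a perturbation of a minimizer, it gives the costate equation. No transition matrix appears, no limit of controls has to be identified, and no abnormal case has to be excluded.

Several ingredients are borrowed. The Lax computation is that of \cite{shear}. The use of traces of powers to show that the gain is isospectral, and the remark that the trace of the gain merely rescales the state, appear in \cite{steering}. The straight segment as a feasible path and weak limits of covariance paths are used in \cite{attention}. Bounding a convex integrand by its tangent goes back to Tonelli, and the weak form of the Euler--Lagrange equation to du Bois-Reymond; see \cite{bgh}. Inequality \eqref{eq:key} is a relative of the cost-increment formulas of optimal control \cite{krotov,increment}. Soga \cite{soga} gives a different elementary route to Tonelli's theory, by discretization. It assumes a complete Euler--Lagrange flow and treats Lipschitz competitors, whereas the controls here are only square integrable.

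\section{Problem formulation}

Let $\mathbb S(n)$, $\mathbb S_0(n)$ and $\mathbb S_+(n)$ denote the real $n\times n$ matrices that are symmetric, symmetric and traceless, and symmetric positive definite, respectively. We take $n\ge2$.\footnote{For $n=1$ the only control is $A=0$, and Theorem~\ref{thm} holds with $L_0=0$.} On $\mathbb S(n)$ we use the inner product $\langle X,Y\rangle=\trace(XY)$ and its norm $|\cdot|$, and we write
\[
[X,Y]=XY-YX,\qquad \{X,Y\}=XY+YX.
\]
For symmetric arguments, $\langle X,\{Y,Z\}\rangle=2\trace(XYZ)$ is unchanged by any permutation of $X,Y,Z$.

The covariance is driven by the gain $A_t$ according to
\begin{equation}\label{eq:lyap}
\dot\Sigma_t=\{A_t,\Sigma_t\},\qquad t\in[0,1].
\end{equation}
For a fixed $\theta>0$, the cost is $J_\theta=\int_0^1 g_\theta(A_t)^2\,dt$, where
\[
g_\theta(A):=\frac1\theta\log\trace(e^{\theta A})+\frac1\theta\log\trace(e^{-\theta A}).
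\]
Note that $g_\theta(A+cI)=g_\theta(A)$ for real $c$. Comparing each trace with its largest term gives
\begin{equation}\label{eq:spread}
0<g_\theta(A)-\big(\lambda_{\max}(A)-\lambda_{\min}(A)\big)\le\frac{2\log n}{\theta}.
\end{equation}

\begin{problem}\label{problem}
Given $\Sigma_0,\Sigma_1\in\mathbb S_+(n)$ of equal determinant, minimize $J_\theta$ over all $A_\cdot\in L^2([0,1];\mathbb S_0(n))$ and $\Sigma_\cdot\in H^1([0,1];\mathbb S_+(n))$ that satisfy \eqref{eq:lyap} with these end-points.
\end{problem}

\section{Analysis}

The {\em momentum} of a matrix $A\in\mathbb S(n)$ is
\[
m(A):=-g_\theta(A)\left(\frac{e^{\theta A}}{\trace(e^{\theta A})}-\frac{e^{-\theta A}}{\trace(e^{-\theta A})}\right).
\]
It is traceless and commutes with $A$. The map $m$ is continuous, respects orthogonal conjugation, and grows at most linearly, by \eqref{eq:spread}.

Convexity enters through the classical Peierls--Bogoliubov inequality \cite{carlen}: for $A,B\in\mathbb S(n)$,
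\[
\log\trace(e^B)-\log\trace(e^A)\ge\langle e^A,B-A\rangle/\trace(e^A),
\]
strictly unless $B-A$ is a multiple of $I$.\footnote{Take $A=\diag(a_i)$ and $\rho_i=e^{a_i}/\trace(e^A)$. Jensen's inequality gives $(e^B)_{ii}\ge e^{B_{ii}}$, and then $\trace(e^B)/\trace(e^A)\ge\sum_i\rho_ie^{B_{ii}-a_i}\ge\exp\sum_i\rho_i(B_{ii}-a_i)$. Equality in the first step makes $B$ diagonal, and in the second makes $B_{ii}-a_i$ independent of $i$.} Add its instances for $(\theta A,\theta B)$ and $(-\theta A,-\theta B)$, and use $y^2-x^2\ge2x(y-x)$ with $x=g_\theta(A)>0$ and $y=g_\theta(B)$. This gives
\begin{equation}\label{eq:tangent}
g_\theta(A)^2-g_\theta(B)^2\le\langle 2m(A),B-A\rangle,
\end{equation}
with the same condition for strictness. In particular, $m$ is injective on $\mathbb S_0(n)$: if $m(A)=m(B)$ with $A\ne B$ traceless, adding \eqref{eq:tangent} for $(A,B)$ and for $(B,A)$ would give $0<0$.

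By a {\em path} we mean any $\Sigma\in H^1([0,1];\mathbb S_+(n))$ from $\Sigma_0$ to $\Sigma_1$, with no condition on its determinant in between. We define its {\em gain} $A$ and its {\em costate} $\Lambda$ as the symmetric solutions of
\begin{equation}\label{eq:def}
\{A,\Sigma\}=\dot\Sigma,\qquad \{\Lambda,\Sigma\}=2m(A).
\end{equation}
In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$, the map $X\mapsto\{X,\Sigma\}$ multiplies $X_{ij}$ by $\sigma_i+\sigma_j>0$. So $A$ and $\Lambda$ are well defined, depend continuously on $(\Sigma,\dot\Sigma)$, and satisfy
\begin{equation}\label{eq:bound}
|A_t|+|\Lambda_t|\le C(1+|\dot\Sigma_t|),
\end{equation}
where $C$ depends only on $n$, $\theta$ and a positive lower bound for the eigenvalues along the path. Thus $A,\Lambda\in L^2$, and the cost $J_\theta[\Sigma]:=\int_0^1g_\theta(A_t)^2dt$ is finite.

Now let $\Sigma+H$ be a second path, with gain $B$. Subtracting the two state equations gives $\{B-A,\Sigma\}=\dot H-\{B,H\}$, while $\langle 2m(A),B-A\rangle=\langle\Lambda,\{B-A,\Sigma\}\rangle$ by \eqref{eq:def}. Integrating \eqref{eq:tangent}, we obtain
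\begin{equation}\label{eq:key}
\boxed{\,J_\theta[\Sigma]-J_\theta[\Sigma+H]\le\int_0^1\big\langle\Lambda,\dot H-\{B,H\}\big\rangle\,dt.\,}
\end{equation}
Here $\Lambda$ is the costate of the first path and $B$ is the gain of the second.

\begin{remark}\label{rem:scale}
Since $\frac{d}{dt}\log\det\Sigma=2\trace(A)$, the competitors in Problem~\ref{problem} are exactly the paths of constant determinant. Multiplying any path by $(\det\Sigma_0/\det\Sigma_t)^{1/n}$ produces such a competitor. Its gain is $A-\frac1n\trace(A)I$, so the cost is unchanged. Hence the infimum $J^*$ in Problem~\ref{problem} equals the infimum over all paths. It is finite, because $(1-t)\Sigma_0+t\Sigma_1$ is a path.
\end{remark}

The equations of motion of \cite{shear} read
\begin{subequations}\label{eq:main}
\begin{align}
\dot\Sigma_t&=\{A_t,\Sigma_t\},\\
\dot M_t&=[\Omega,A_t],\\
\dot\Omega&=0,\\
M_t&=m(A_t),\qquad A_t\in\mathbb S_0(n).
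\end{align}
\end{subequations}
They are started from $\Sigma_0$ and a matrix $L_0$, whose traceless symmetric part is $M_0$ and whose skew-symmetric part is $\Omega$. A solution has $\Sigma,M,\Omega$ absolutely continuous and $A\in L^2$, and satisfies \eqref{eq:main} almost everywhere. Gains that agree almost everywhere are identified.

\begin{thm}[{cf.\ \cite[Theorem 1]{shear}}]\label{thm}
Let $\theta>0$, and let $\Sigma_0,\Sigma_1\in\mathbb S_+(n)$ have equal determinant. Then Problem~\ref{problem} has a minimizer. For every minimizer there is an $L_0$ such that \eqref{eq:main}, started from $(\Sigma_0,L_0)$, has exactly one solution on $[0,1]$, and the pair $(A_\cdot,\Sigma_\cdot)$ of this solution is that minimizer. The optimal gain is real analytic and has constant eigenvalues.
\end{thm}

We use \eqref{eq:key} twice, first to find a minimizer and then to derive \eqref{eq:main}. The last step checks that the implicit system \eqref{eq:main} determines the motion.

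{\em Proof of Theorem \ref{thm}}:
First, take competitors $\Sigma^{(k)}$, with gains $A^{(k)}$, whose costs tend to $J^*$. By \eqref{eq:spread}, the eigenvalues of a traceless $A$ have modulus at most $g_\theta(A)$. Hence the $A^{(k)}$ are bounded in $L^2$, and
\[
\frac{d}{dt}\log\trace(\Sigma^{(k)})\le2g_\theta(A^{(k)})
\]
shows that the $\Sigma^{(k)}$ are uniformly bounded. So the $\dot\Sigma^{(k)}$ are bounded in $L^2$, and along a subsequence they converge weakly to some $V$. Then, for each $t$,
\[
\Sigma^{(k)}_t\to\Sigma_t:=\Sigma_0+\int_0^tV_s\,ds.
\]
The limit has the right end-points and is positive semidefinite with determinant $\det\Sigma_0>0$, so it is a competitor. Let $\Lambda$ be its costate and $H^{(k)}=\Sigma^{(k)}-\Sigma$. By \eqref{eq:key},
\begin{multline*}
J_\theta[\Sigma]-J_\theta[\Sigma^{(k)}]\le\int_0^1\langle\Lambda,\dot H^{(k)}\rangle\,dt\\
-\int_0^1\big\langle A^{(k)},\{\Lambda,H^{(k)}\}\big\rangle\,dt.
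\end{multline*}
The first integral tends to zero by weak convergence. So does the second, since $\{\Lambda,H^{(k)}\}\to0$ in $L^2$ by dominated convergence. Thus $J_\theta[\Sigma]=J^*$.

Next, let $\Sigma$ be any minimizer, with gain $A$ and costate $\Lambda$, and let $H:[0,1]\to\mathbb S(n)$ be smooth and vanish at both ends. For small $|\epsilon|$, $\Sigma+\epsilon H$ is a path; call its costate $\Lambda^\epsilon$. Remark~\ref{rem:scale} and \eqref{eq:key}, with $\Sigma+\epsilon H$ as the first path and $\Sigma$ as the second, give
\[
0\le J_\theta[\Sigma+\epsilon H]-J_\theta[\Sigma]\le-\epsilon\int_0^1\big\langle\Lambda^\epsilon,\dot H-\{A,H\}\big\rangle\,dt.
\]
As $\epsilon\to0$, $\Lambda^\epsilon\to\Lambda$ in $L^2$, by \eqref{eq:bound} and dominated convergence. Since $\epsilon$ can have either sign,
\[
\int_0^1\langle\Lambda,\dot H\rangle\,dt=\int_0^1\big\langle\{A,\Lambda\},H\big\rangle\,dt.
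\]
This says that $\Lambda$ has the weak derivative $\dot\Lambda=-\{A,\Lambda\}\in L^1$, so we may take $\Lambda$ absolutely continuous. The product $L:=\Lambda\Sigma$ then obeys the Lax equation
\[
\dot L=-\{A,\Lambda\}\Sigma+\Lambda\{A,\Sigma\}=[L,A].
\]
Write $L=M+\Omega$ with $M$ symmetric and $\Omega$ skew-symmetric. By \eqref{eq:def}, $M=m(A)$, which commutes with $A$. Hence $\dot M+\dot\Omega=[\Omega,A]$. The right side is symmetric, so \eqref{eq:main} holds, with $L_0=\Lambda_0\Sigma_0$.

Finally, consider any solution of \eqref{eq:main} with these initial data. For $j\ge1$,
\[
\frac{d}{dt}\trace(M^j)=j\,\trace\big(\Omega\,[A,M^{j-1}]\big)=0,
\]
so $M_t=Q_tM_0Q_t^\top$ with $Q_t$ orthogonal. Then $m(Q_t^\top A_tQ_t)=M_0$, and injectivity gives $A_t=Q_tA_0Q_t^\top$ almost everywhere, where $A_0\in\mathbb S_0(n)$ is the unique matrix with $m(A_0)=M_0$. Thus the gain has constant eigenvalues. Moreover, $M_0$ is obtained from $A_0$ by applying a strictly decreasing scalar function, $x\mapsto be^{-\theta x}-ae^{\theta x}$ with $a,b>0$. By interpolation, $A_0=p(M_0)$ for a polynomial $p$ that depends only on $M_0$, and so $A_t=p(M_t)$. Every such solution therefore satisfies the same polynomial differential equation
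\[
\dot\Sigma=\{p(M),\Sigma\},\qquad\dot M=[\Omega,p(M)].
\]
It is thus unique and real analytic. \hfill$\Box$

\begin{remark}
The existence step is still an instance of the direct method, but its only compactness input is that a bounded sequence in $L^2$ has a weakly convergent subsequence. The limit path satisfies the dynamics automatically, because its gain is defined by \eqref{eq:def}. The cost is never differentiated.
\end{remark}

\section{Example}

It is noted in \cite{shear} that a symmetry of the end-points may prevent uniqueness. This does happen, which is why Theorem~\ref{thm} refers to every minimizer. Let $n=2$ and
\[
\Sigma_0=\diag(e^r,e^{-r}),\qquad\Sigma_1=\diag(e^{-r},e^r),
\]
with $2r>\pi+2\theta^{-1}\log2$. A diagonal competitor has gain $\diag(a_t,-a_t)$ with $\int_0^1a_t\,dt=-r$, so by \eqref{eq:spread} it costs at least $4r^2$. Rotating $\Sigma_0$ through the angle $\pi t/2$ also reaches $\Sigma_1$. By \eqref{eq:def}, the gain of this path has eigenvalues $\pm\frac\pi2\tanh r$, so it costs at most $(\pi+2\theta^{-1}\log2)^2<4r^2$. No minimizer is therefore diagonal, and conjugation by $\diag(1,-1)$ takes each minimizer to a different one. By Theorem~\ref{thm}, the two arise from different values of $L_0$.

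\end{document}
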